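# How Far Do Transformers Recall? Label Noise and Length Generalization in In-Context Recall Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the noisy in-context recall task of Nguyen and Nguyen-Tang (2025), the correct label is sometimes replaced by a generic token. We ask whether this noise helps a one-layer transformer on sentences longer than those it was trained on, and prove that it does. Without noise, a model can have arbitrarily small loss and fail on a sentence that is one token longer. With any positive noise level and a coverage condition on the data, *every* linear or ReLU attention model with excess risk $\varepsilon$ recalls correctly up to length $\Omega(\varepsilon^{-1/2}\ln(1/\varepsilon))$. This needs no bound on the weights, and training sentences of nine tokens suffice. For softmax attention, the bound is divided by the attention imbalance between output words. Both bounds are tight. We then study gradient flow on full value and query-key matrices for a symmetric instance of the task. Learning to withstand $k$ distractors takes time $e^{\Theta(\sqrt k)}$ with clean labels and $\tilde O(k^2)$ with noisy labels.

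## 1 Introduction

Language models are often used on contexts much longer than their training examples, and controlled tasks let us determine when this works. Consider the sentence "Maya wrote to Omar, phoned Lena, met Lena, and wrote again to [?]". The in-context answer is "Omar", although natural text sometimes continues with a generic word such as "the". Bietti et al. (2023) and Chen et al. (2025) model these two situations by a noiseless and a noisy recall task. Nguyen and Nguyen-Tang (2025) show that suitably reparameterized one-layer transformers learn both tasks and generalize to unseen output words.

In this line of work the sentence length is fixed, and the generic word is a difficulty to be overcome. We ask whether it also teaches the model something. Each mention of "Lena" may leak a little into the logits, and enough mentions will then outvote "Omar". A noiseless loss barely penalizes the leak, because scaling up the values already drives the loss to zero. A noisy loss also prescribes the *odds* between "Omar" and "the", and these odds must stay fixed when a distractor is added.

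We turn this observation into the following results.

- Section 3 shows that the noiseless loss guarantees nothing beyond the training length (Theorem 3.2).
- Section 4 determines the length guaranteed by a noisy excess risk $\varepsilon$, over all weights. It is $\Theta\big(1+\ln(1/\varepsilon)/(K\sqrt\varepsilon)\big)$, where $K=1$ for linear and ReLU attention and $K$ is the imbalance for softmax attention (Theorems 4.2 and 4.3).
- Section 5 shows that the gap also arises in training. Gradient flow without reparameterization reaches the Bayes risk at every noise level. At time $t$, the model withstands $\Theta(\ln^2t)$ distractors without noise and $\tilde\Omega(\sqrt t)$ with noise (Theorem 5.1).

### 1.1 Related Work

Several works deduce length generalization from accuracy on short inputs. The closest is Li et al. (2024). They show that a convolution-augmented attention layer whose output is close to the answer's embedding at one length has error growing at most linearly with the length. Ahuja and Mansouri (2024) obtain length generalization by identifying a realizable regression function. Cross-entropy with a free value matrix prescribes no such output, and Theorem 3.2 shows that the analogous statement is false for it. X. Huang et al. (2025) prove length generalization for an idealized regularized learner. Izzo et al. (2025) and Henry et al. (2026) give quantitative bounds for broad classes of tasks, with training lengths that depend on the weight norms, the precision or the model size. Our bound concerns one task, but it holds at a fixed training length for arbitrary real weights and has a matching construction.

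On the dynamics side, Y. Huang et al. (2025) connect length generalization to attention concentration. Varre et al. (2026) prove that joint training concentrates attention in a value–softmax model. Vashisht and Ramaswamy (2026) reduce joint training on orthogonal data to two scalar equations, from which a $\ln^2t$ scale like our noiseless one can already be read off. To our knowledge, it has not been shown before that label noise makes the usable length polynomial in $t$.

We borrow three ideas. Soft labels impose equalities on logits where hard labels impose only inequalities (Phuong and Lampert, 2019; Thrampoulidis, 2024). A smoothed normalized margin increases along gradient flow (Lyu and Li, 2020). Finally, we start training the values before the attention, as do Bietti et al. (2023) and Han and Ghoshdastidar (2026).

## 2 Problem Setup

**Notations.** The vocabulary $[N]$ contains disjoint sets of triggers $\mathcal Q$ and output words $\mathcal O$, with $n=|\mathcal O|\ge2$. Let $\Sigma=[N]\setminus\mathcal Q$. The noise token is $\tau=N+1$ and the noise level is $\alpha\in[0,1)$. For $\alpha>0$, put $\gamma=\ln\frac{\alpha}{1-\alpha}$ and $v=\alpha(1-\alpha)$. For $\alpha=0$, all terms involving $\tau$ are omitted.

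**Definition 2.1 (Data Model).** Fix $q\in\mathcal Q$ and $y\in\mathcal O$. A *block for $(q,y)$* is a single token of $\Sigma$, the pair $qy$, the pair $q\tau$, or a pair $q'o$ with $q'\in\mathcal Q\setminus\{q\}$ and $o\in\mathcal O$. A *$(q,y)$-sentence* $z$ is a concatenation of such blocks, of which $C(z)\ge1$ equal $qy$, followed by the token $q$. Its label is $y$ with probability $1-\alpha$ and $\tau$ otherwise.

This is the model of Nguyen and Nguyen-Tang (2025), written in blocks and with variable length $|z|$. The training distribution $P$ is supported on sentences of length at most $H$, where $H\ge3$.

**One-layer Transformers.** We use their architecture. The embeddings $E(a),\tilde E(a)$ are orthonormal, and $U$ has rows $E(j)^\top$. With $z_0=\emptyset$ and $\tilde E(\emptyset)=0$,
$$x_h=E(z_h)+\tilde E(z_{h-1}),\qquad \phi=V\sum_h\sigma_hx_h,\qquad \xi=U\phi+UF(x_{|z|}+\phi).$$
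Here $\sigma_h$ is the score $x_{|z|}^\top Wx_h$ (linear attention), its positive part (ReLU attention), or its softmax over $h$.

The prediction is $p=\mathrm{softmax}(\xi)$, and $L$ is the population cross-entropy. The excess risk is $\varepsilon=L-L_{\rm Bayes}=\mathbb E\,\varepsilon(z)$, where $\varepsilon(z)=\mathrm{KL}(\text{label distribution}\,\|\,p)$.

The *imbalance* of a softmax model is
$$K=\max\exp\big(x^\top W(E(y)-E(y'))\big),$$
over $y,y'\in\mathcal O$ and all possible last inputs $x$. The softmax parameterizations of Nguyen and Nguyen-Tang have $K=1$. For linear and ReLU attention we set $K=1$.

**Definition 2.2 (Horizon).** A model *recalls* a $(q,y)$-sentence if $\xi_y>\xi_j$ for all $j\in\mathcal O\setminus\{y\}$. Its *horizon* is the supremum of the integers $h$ such that it recalls all sentences of length at most $h$.

## 3 Warmup: Noiseless Learning

We first construct a model that solves the task but also counts one output word.

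**Lemma 3.1.** *Fix $o\in\mathcal O$, $s,M>0$ and $K\ge1$, with $K=1$ unless the attention is softmax. There is a sequence of weights of imbalance $K$ whose logits converge, on every $(q,y)$-sentence, to*
$$\xi=s\tilde C\,e_y+MT\,e_o+(\gamma+s\tilde C)\,e_\tau .$$
*Here $\tilde C\ge1$ and $0\le T\le KN_o$, where $N_o$ is the number of occurrences of $o$. If $y=o$, then $T\le N_o$. On $z^{(k)}=q\,y\,o^k\,q$ with $y\neq o$ and $k\ge1$, we have $\tilde C=1$ and $T=K(k-1)+1$.*

*Proof.* Let $\delta\to0$ in
$$V=s\sum_{j\in\mathcal O}(E(j)+E(\tau))E(j)^\top+\frac M\delta E(o)\tilde E(o)^\top,\qquad F=\gamma E(\tau)\sum_{q\in\mathcal Q}E(q)^\top .$$
The feed-forward layer contributes $\gamma e_\tau$, because $F\phi=0$.

For linear and ReLU attention, take $W=\sum_qE(q)(\tilde E(q)+\delta\tilde E(o))^\top$. The limit has $\tilde C=C(z)$ and $T=N_o$.

For softmax attention, take
$$W=\sum_qE(q)\Big(\ln\tfrac1\delta\,\big(\tilde E(q)-E(\tau)\big)+\ln K\,E(o)\Big)^\top .$$
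Put $w(o)=K$ and $w(a)=1$ for $a\ne o$. Attention is proportional to $w(y)$ at the answer positions and to $\delta w(z_h)$ elsewhere. The limit has $\tilde C=1$ and $T=\sum_{h:z_{h-1}=o}w(z_h)\big/\big(C(z)w(y)\big)$. ∎

We use the lemma only for strict inequalities on finitely many sentences, so we may argue with the limiting logits.

**Theorem 3.2.** *Let $\alpha=0$. For each attention type, every $P$ and every $\varepsilon>0$, there is a model with $K=1$, loss below $\varepsilon$, and horizon exactly $H$.*

*Proof.* Take $M=s/(H-5/2)$. A sentence with $y\ne o$ and $|z|\le H$ has $N_o\le H-3$. On all sentences of length at most $H$, the answer therefore wins by at least $s/(2H-5)$, and the loss tends to zero as $s\to\infty$. On $z^{(H-2)}$, which has length $H+1$, we have $\xi_o>\xi_y$. ∎

## 4 Noisy Learning

In this section $\alpha\in(0,1)$.

### 4.1 A Length Guarantee for All Weights

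Define $\Delta_j(z)=\xi_\tau-\xi_j-\gamma$. Splitting the KL divergence according to the event $\{y,\tau\}$ gives
$$\varepsilon(z)=\psi(\Delta_y)+\ln\Big(1+\sum_{j\ne y,\tau}\frac{p_j}{p_y+p_\tau}\Big),\qquad \psi(u)=\ln(1-\alpha+\alpha e^u)-\alpha u. \tag{1}$$

**Lemma 4.1.** *We have $vu^2/3\le\psi(u)\le vu^2$ for $|u|\le1$. If $0<\eta\le1/2$ and $\varepsilon(z)\le v\eta^2/3$, then $|\Delta_y|\le\eta$ and $\Delta_j\ge\ln(1/\eta)$ for all $j\ne y,\tau$.*

To use this, we need the training data to show the effect of adding a block.

**Definition 4.2 (Coverage).** $P$ is *$\pi$-covering* if, for all $q\in\mathcal Q$, $y\in\mathcal O$, $a\in[N]$, $b\in\Sigma\cup\{\tau\}$ and every block $\beta$ for $(q,y)$,
$$\sum_z\min\{P(z),P(\beta z)\}\ge\pi>0 .$$
The sum is over the $(q,y)$-sentences that begin with $a$ and end with $bq$.

For example, draw $q$ and $y$ uniformly, and draw the number of blocks uniformly from $\{3,\dots,k\}$, where $k\ge4$. Put $qy$ in a uniform slot. Fill the other slots independently and uniformly from the $B\le N^2$ available blocks.

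If $z$ has fewer than $k$ blocks, then $P(\beta z)\ge\frac3{4B}P(z)$. Such sentences with prescribed $q,y,a,b$ have total mass at least $1/(6|\mathcal Q|nB^2)$. Thus $\pi=1/(8|\mathcal Q|nB^3)$ works for every $k$, and $k=4$ gives $H=9$.

**Theorem 4.2.** *Let $P$ be $\pi$-covering. Consider any $V,W,F$ whose excess risk satisfies $\eta:=\sqrt{6\varepsilon/(v\pi)}\le1/2$. Put $\bar Z=1$ for linear and ReLU attention and $\bar Z=HK$ for softmax attention. Then the model recalls every sentence with*
$$|z|<\frac{\ln(1/\eta)}{4H\bar Z\eta}-H .$$

*Proof (Sketch).* Up to the softmax normalizer, $\Delta_j$ is a sum over bigrams. The effect of prepending a block therefore depends only on that block and the token after it. On training sentences whose answer is $j$, the noise pins $\Delta_j$ near zero, so these effects are small. They are then equally small on long sentences with a *different* answer. Since $\xi_y-\xi_j=\Delta_j-\Delta_y$, the noise token serves as a common reference for all output words. The full proof is in Appendix A.

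### 4.2 Tightness

**Theorem 4.3.** *Let $P$ be arbitrary, $0<\varepsilon\le v$ and $K\ge1$, with $K=1$ unless the attention is softmax. There is a model of imbalance $K$ and excess risk at most $\varepsilon$ whose horizon is at most*
$$\max\Big\{2H,\ \frac{4H}K\sqrt{\frac v\varepsilon}\,\ln\frac{4N}\varepsilon\Big\}+4 .$$

Fix $\alpha$ and a covering $P$, and let $\varepsilon\to0$. By the two theorems, the smallest horizon among models with excess risk at most $\varepsilon$ and imbalance at most $K$ is
$$\Theta\Big(1+\frac{\ln(1/\varepsilon)}{K\sqrt\varepsilon}\Big),$$
uniformly in $K$. In particular, the imbalance cannot be removed from the softmax guarantee. We do not claim optimal dependence on $H$ or $\pi$.

**Remark.** Theorem 4.2 does not follow from attention concentration, because nearly optimal attention need not concentrate. Take softmax attention, $F$ as in Lemma 3.1, any $\lambda\ne0$, and
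$$W=\lambda\sum_qE(q)\tilde E(q)^\top,\qquad V=s\sum_{j\in\mathcal O}(E(j)+E(\tau))(E(j)-\tilde E(j))^\top .$$
The sum $\sum_hVx_h$ telescopes to zero. Hence $\xi=\gamma e_\tau+s(e^\lambda-1)C(z)(e_y+e_\tau)/Z$, where $Z$ is the softmax normalizer. For fixed $\lambda$, the excess risk vanishes as $s\lambda\to+\infty$. This holds even for $\lambda<0$, when attention avoids the answer.

## 5 Training Dynamics without Reparameterization

Theorem 3.2 leaves open whether noiseless training finds a good model anyway. We now compare the two training runs on one instance.

**Data.** Let $\mathcal Q=\{q\}$ and fix a separator $\square\in\Sigma\setminus\mathcal O$. A *list with $k$ distractors* is a sentence
$$\square\,\beta_0\,\square\,\beta_1\cdots\square\,\beta_k\,\square\,q,$$
where one $\beta_i$ is $qy$ and the others are words $w_1,\dots,w_k\in\mathcal O$. Training lists have $m\ge2$ distractors. The words $y,w_1,\dots,w_m$ and the slot of $qy$ are independent and uniform.

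**Training Algorithm.** We use softmax attention and freeze $F=0$. We keep the rows of $U$ for the possible labels, namely $\mathcal O$ and, if $\alpha>0$, $\tau$. The full matrices $V$ and $W$ start at zero and follow
$$\dot V=-\nabla_VL,\qquad \dot W=-\mathbb 1\{t\ge T_0\}\,\nabla_WL .$$
Let $\varepsilon_t$ be the excess risk at time $t$. Let $k_t$ be the supremum of the integers $k$ such that the model at time $t$ recalls all lists with at most $k$ distractors.

**Theorem 5.1.** *Fix $n,m\ge2$, $\alpha\in[0,1)$ and any sufficiently large $T_0$. Then $\varepsilon_t\to0$, and the following hold as $t\to\infty$.*

*(a) If $\alpha=0$, then $\varepsilon_t=t^{-1+o(1)}$ and $k_t=\Theta(\ln^2(1/\varepsilon_t))=\Theta(\ln^2t)$.*

*(b) If $\alpha>0$, there is a constant $\nu$ such that $\varepsilon_t=O(\ln^{2\nu}t/t)$ and*
$$k_t=\Omega\big(\varepsilon_t^{-1/2}\ln(1/\varepsilon_t)\big)=\Omega\big(\sqrt t/\ln^\nu t\big).$$

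Withstanding $k$ distractors thus takes time $e^{\Theta(\sqrt k)}$ without noise and $\tilde O(k^2)$ with noise.

The proof is in Appendix B. We first show that the flow beats every bag-of-words predictor, and that this forces convergence to the Bayes risk. Without noise, the ratio of the attention on the answer to that on a distractor then grows only as $\|V\|^2$. With noise, Lemma 4.1 bounds the leak, and a Łojasiewicz-type inequality gives the rate.

**Remark.** The bounds in terms of $\varepsilon_t$ are invariant under time changes, so they also hold if the whole gradient is normalized. They do not cover separate normalization of the value and attention parameters, which Nguyen and Nguyen-Tang use. Note also that the noisy objective can be formed from clean data, by using the soft target $(1-\alpha)e_y+\alpha e_\tau$.

## 6 Conclusion

A noise token that carries no information about the answer turns a small training loss into a sharp guarantee on longer sentences. It also changes the length reached by gradient flow from polylogarithmic to polynomial in the training time. Our guarantees concern the ranking of output words. The dynamical result is asymptotic and treats population gradient flow on symmetric lists. Finite samples and deeper models remain open.

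## A Missing Proofs in Section 4

### A.1 Proof of Lemma 4.1

We have $\psi(0)=\psi'(0)=0$ and
$$\psi''(u)=\frac{ve^u}{(1-\alpha+\alpha e^u)^2}\in[ve^{-|u|},ve^{|u|}].$$
Integrating twice gives the first claim. By (1) and the convexity of $\psi$, we get $|\Delta_y|\le\eta$.

Equation (1) also gives $p_j/(p_y+p_\tau)\le e^{\varepsilon(z)}-1\le2v\eta^2/3$. Moreover,
$$\frac{p_\tau}{p_y+p_\tau}=\frac{\alpha e^{\Delta_y}}{1-\alpha+\alpha e^{\Delta_y}}\ge\alpha e^{-\eta}\ge\frac\alpha2 .$$
Hence $e^{\Delta_j}=\frac{1-\alpha}\alpha\cdot\frac{p_\tau}{p_j}\ge\frac3{4\alpha\eta^2}\ge\frac1\eta$. ∎

### A.2 Proof of Theorem 4.2

Fix a trigger $q$, a penultimate token $b$, and distinct $y,j\in\mathcal O$. The last input is then $x=E(q)+\tilde E(b)$.

**Additivity.** For softmax attention, give the bigram $(a,a')$ a weight $\kappa(a,a')$ proportional to $\exp(x^\top W(E(a')+\tilde E(a)))$, and put $Z(z)=\sum_h\kappa(z_{h-1},z_h)$. Scale $\kappa$ so that its maximum over the bigrams occurring in $(q,y)$-sentences is $1$. For linear and ReLU attention, put $Z=1$.

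The only bigram of a $(q,j)$-sentence that cannot occur in a $(q,y)$-sentence is $(q,j)$. It satisfies $\kappa(q,j)\le K\kappa(q,y)\le K$. Thus $Z\le\bar Z$ on both kinds of sentence when $|z|\le H$.

Let $i\in\{y,j\}$. On sentences ending with $bq$, the product $Z(z)\Delta_i(z)$ has the form
$$A_i(z)=\text{const}_i+\sum_h\chi_i(z_{h-1},z_h)$$
for some function $\chi_i$ of bigrams. Indeed, $Z\phi$ is a sum over bigrams, and the remaining terms are constant multiples of $Z$.

Use this formula to define $A_i$ on all nonempty strings. For any string $\beta$, the difference $A_i(\beta z)-A_i(z)$ depends only on $\beta$ and $z_1$. Call it $D_i(\beta,z_1)$.

**Small increments.** Call a sentence *good* if it ends with $bq$, has length at most $H$, and satisfies $\varepsilon(z)\le2\varepsilon/\pi=v\eta^2/3$. By Lemma 4.1, $|A_i|\le\bar Z\eta$ on good $(q,i)$-sentences.

Fix $a\in[N]$ and a block $\beta$ for $(q,i)$. Summing as in Definition 4.2,
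$$\sum_z\min\{P(z),P(\beta z)\}\,\big(\varepsilon(z)+\varepsilon(\beta z)\big)\le2\varepsilon .$$
So there is a pair $z,\beta z$ of good $(q,i)$-sentences with $z_1=a$. It follows that
$$|D_i(\beta,a)|\le2\bar Z\eta .$$
Removing all blocks of a good sentence, one at a time, gives $|A_i(q)|\le2H\bar Z\eta$.

**Long sentences.** Every block for $(q,y)$ other than $qy$ is also a block for $(q,j)$. The single token $y$ is a block for $(q,j)$ too. Moreover,
$$D_j(qy,a)=\rho+D_j(y,a),\qquad\text{where }\rho:=D_j(q,y).$$
Build any $(q,y)$-sentence $z$ from the string $q$ by prepending its blocks. This yields
$$|A_y(z)|\le2\bar Z\eta(|z|+H),\qquad |A_j(z)-C(z)\rho|\le2\bar Z\eta(|z|+H). \tag{2}$$

**Size of $\rho$.** There is a good $(q,y)$-sentence $z^*$ with $Z(z^*)\ge1$. This is immediate when $Z=1$. For softmax attention, every bigram of a $(q,y)$-sentence either equals $(\emptyset,a)$, lies inside a block, or joins a block to a token $a\in[N]$. Each such bigram occurs in one of the good pairs above, including a bigram of weight $1$.

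Lemma 4.1 gives $A_j(z^*)\ge\ln(1/\eta)$. We may assume $4H\bar Z\eta\le\frac12\ln(1/\eta)$, since otherwise the theorem is vacuous. Then (2) and $C(z^*)\le H/2$ give $\rho\ge\ln(1/\eta)/H$.

For every $(q,y)$-sentence ending with $bq$, we conclude that
$$Z(z)(\xi_y-\xi_j)=A_j(z)-A_y(z)\ge\frac{\ln(1/\eta)}H-4\bar Z\eta(|z|+H).$$
This is positive in the stated range. ∎

### A.3 Proof of Theorem 4.3

Apply Lemma 3.1 with $s=2\ln(4N/\varepsilon)$ and $MH=\min\{\sqrt{\varepsilon/(4v)},\,s/(2K)\}$.

On a training sentence, $|\Delta_y|\le MH\le1/2$, so the first term of (1) is at most $\varepsilon/4$. For $j\ne y,\tau$ we have $\xi_y-\xi_j\ge s-MKH\ge s/2$, so the second term is at most $Ne^{-s/2}=\varepsilon/4$.

For $k=\lceil s/(MK)\rceil+1$, the sentence $z^{(k)}$ has length $k+3$ and satisfies $\xi_o>\xi_y$. The horizon is therefore at most $s/(MK)+4$, which is the stated bound. ∎

## B Missing Proofs in Section 5

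The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that may depend on $n,m,\alpha,T_0$. Write $\Gamma=\|\nabla_{V,W}L\|$ and $R=\|V\|_F$. Since $\int(\|\dot V\|^2+\|\dot W\|^2)\,dt\le L(0)$, the flow exists for all time and $R^2\lesssim t$.

### B.1 Reduction by Symmetry

Permutations of $\mathcal O$ act orthogonally on the weights and preserve $L$, so the flow remains invariant under them. The last input is always $x=E(q)+\tilde E(\square)$, and the key vector $\omega=W^\top x$ is invariant.

Let $E_{\mathcal O}$ and $\tilde E_{\mathcal O}$ be the averages of $E$ and $\tilde E$ over $\mathcal O$. A training list has five types of position.

| $i$ | (previous, current) | count $m_i$ | averaged input $\bar x_i$ |
|---|---|---|---|
| 1 | ($q$, word) | $1$ | $\tilde E(q)+E_{\mathcal O}$ |
| 2 | ($\square$, word) | $m$ | $\tilde E(\square)+E_{\mathcal O}$ |
| 3 | (word, $\square$) | $m+1$ | $\tilde E_{\mathcal O}+E(\square)$ |
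| 4 | ($\emptyset$, $\square$) | $1$ | $E(\square)$ |
| 5 | ($\square$, $q$) | $2$ | $\tilde E(\square)+E(q)$ |

The $\bar x_i$ are linearly independent. Each position of type $i$ has score $\theta_i=\omega^\top\bar x_i$ and attention $a_i=e^{\theta_i}/\sum_lm_le^{\theta_l}$. Put $\bar x=\sum_im_ia_i\bar x_i$.

For $j\in\mathcal O\cup\{\tau\}$, let $\check e_j=e_j-\frac1n\sum_{l\in\mathcal O}e_l$. Along the flow, $V=U^\top UV$ and the columns of $UV$ sum to zero. Invariance then forces
$$UV=\sum_{j\in\mathcal O}\check e_j\big(gE(j)+f\tilde E(j)\big)^\top+\check e_\tau u^\top$$
for scalars $g,f$ and an invariant vector $u$. Hence $R^2=(n-1)(g^2+f^2)+(1+\frac1n)\|u\|^2$, and
$$\xi=c_1\check e_y+c_0\sum_l\check e_{w_l}+c_\tau\check e_\tau,$$
$$c_1=ga_1+fa_3,\qquad c_0=ga_2+fa_3,\qquad c_\tau=u^\top\bar x .$$

If $n_j$ counts the distractors equal to $j$, then $\xi_y-\xi_j=c_1+c_0(n_y-n_j)$. Changing the number of distractors multiplies $c_1$ and $c_0$ by the same positive factor. Therefore
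$$\text{all lists with }k\text{ distractors are recalled}\iff c_1>k|c_0|. \tag{3}$$

**Gradients.** The loss is a convex function $\ell(c)$ of $c=(c_1,c_0,c_\tau)$. Put
$$r=(r_1,r_0,r_\tau)=-\nabla\ell,\qquad S=r\cdot c=\langle-\nabla_VL,V\rangle .$$
The chain rule gives
$$(n-1)\dot g=r_1a_1+r_0a_2,\qquad(n-1)\dot f=(r_1+r_0)a_3,\qquad(1+\tfrac1n)\dot u=r_\tau\bar x. \tag{4}$$
For $t\ge T_0$ it also gives $\dot\omega=2\sum_iG_i\bar x_i$, where $G_i=-\partial L/\partial\theta_i$. Here $\sum_iG_i=0$ and
$$G_i=a_iJ_i+m_ia_i(r_\tau u^\top\bar x_i-S),\qquad J=\big(gr_1,\ gr_0,\ f(r_1+r_0),\ 0,\ 0\big). \tag{5}$$

Linear independence of the $\bar x_i$ implies $|G_i|\lesssim\Gamma$ and $\|\bar x\|\gtrsim1$. Together with $|S|\le R\Gamma$, this yields
$$|r_\tau|+|r_1a_1+r_0a_2|+a_3|r_1+r_0|\lesssim\Gamma,\qquad a_i|J_i|\lesssim(1+a_iR)\Gamma. \tag{6}$$

**Three facts about $\ell$.** Let $\mu=\mathbb E[1-p_y-p_\tau]>0$. Direct differentiation gives $r_\tau=(1+\frac1n)\mathbb E[\alpha-p_\tau]$ and
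$$r_1=\mu-\tfrac{n-1}{n+1}r_\tau. \tag{7}$$

When $c_0=0$, the prediction is independent of the distractors. Since $\mathbb E\,\check e_{w_l}=0$, we then have $r_0=0$. By convexity, at every point,
$$r_0c_0\le0. \tag{8}$$

Finally, the point $c^{(s)}=\big(s,\,0,\,\frac{n\gamma+(n-1)s}{n+1}\big)$ has $\Delta_y=0$ when $\alpha>0$. For every $\alpha$,
$$\ell(c^{(s)})-L_{\rm Bayes}=\ln\big(1+(1-\alpha)(n-1)e^{-s}\big). \tag{9}$$

### B.2 Convergence to the Bayes Risk

**First phase.** While $W=0$, all $a_i$ are equal, so $g=f$ and $c_1=c_0$. The pair $(c_0,c_\tau)$ determines $V$ linearly. It follows a gradient flow, in a constant metric, for the strictly convex function $\ell(c_0,c_0,c_\tau)$.

The margins $\xi_y-\xi_j$ include $(m+1)c_0$ and $-(m-1)c_0$, so $c_0$ is bounded on sublevel sets. By (1), so is $c_\tau$. As $T_0\to\infty$, the weights at time $T_0$ therefore tend to the minimizer. Call its loss $L_{\rm bag}$.

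At the minimizer, $r_\tau=0$ and $r_1+r_0=0$. By (7), $r_1=-r_0=\mu^*>0$. Thus $c_0\neq0$, and (8) gives $c_0>0$ and hence $g>0$. Also $S=0$, so $G_1=a_1g\mu^*>0$.

The joint flow started at this point consequently reaches, after a short time, a point with $L<L_{\rm bag}$ and $g>0$. By continuous dependence on initial conditions, our flow does the same whenever $T_0$ is large enough.

Convexity at the minimizer gives $\ell(c)\ge L_{\rm bag}-\mu^*(c_1-c_0)$ for all $c$. Since $L$ is nonincreasing, $c_1-c_0=g(a_1-a_2)\gtrsim1$ from then on. In particular, $g$ cannot vanish, so
$$g>0,\qquad a_1>a_2,\qquad R\gtrsim ga_1\ge c_1-c_0\gtrsim1. \tag{10}$$

**Second phase.** Since $R^2\lesssim t$ and $\Gamma^2$ is integrable, $R\Gamma\to0$ along some sequence of times tending to infinity. By (6) and (10), $S$, $r_1$ and $r_\tau$ all tend to zero along it. For fixed $s$, convexity gives
$$\ell(c)\le\ell(c^{(s)})+r\cdot c^{(s)}-S=\ell(c^{(s)})+o(1),$$
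because the middle coordinate of $c^{(s)}$ is zero. Letting $s\to\infty$ in (9), and using monotonicity of $L$, proves $\varepsilon_t\to0$.

From now on $t$ is large, $\varepsilon=\varepsilon_t$ and $\Lambda=\ln(1/\varepsilon)$.

### B.3 Proof of Theorem 5.1(a)

**Step 1: $a_1\to1$, $f/g\to0$ and $g\sim\Lambda$.** The smallest training margin is $M=c_1-m|c_0|$. Each training list has a fixed positive probability, so
$$L\asymp e^{-M},\qquad M=\Lambda+O(1),\qquad r_1=\mu=L(1+O(L)).$$
Moreover,
$$r_0=\mathbb E\sum_{j\ne y}p_j(n_y-n_j),\qquad S=\mathbb E\sum_{j\ne y}p_j(\xi_y-\xi_j).$$
Thus $|r_0|\le mr_1$. Since $p_j\le e^{-(\xi_y-\xi_j)}$, we also get
$$S=r_1M+O(e^{-M})=L(\Lambda+O(1)).$$

Put $\varrho=\sqrt{g^2+f^2}$, which is proportional to $R$. From $M\le c_1-c_0$ and (10),
$$\Lambda-O(1)\le ga_1\le g\le\varrho. \tag{11}$$

We now adapt the argument of Lyu and Li (2020). Choose a constant $A$ such that $\tilde\Lambda=\Lambda-A$ satisfies $S\ge L\tilde\Lambda>0$. Then
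$$\frac d{dt}\ln\varrho=\frac S{R^2}>0,\qquad\frac d{dt}\ln\tilde\Lambda=\frac{\Gamma^2}{L\tilde\Lambda}\ge\frac{\Gamma^2}S,$$
and so
$$\frac{d\ln(\tilde\Lambda/\varrho)}{d\ln\varrho}\ge\frac{R^2\Gamma^2}{S^2}-1\ge0 .$$
The ratio $\tilde\Lambda/\varrho$ is therefore nondecreasing. With (11), this gives $\varrho\asymp\Lambda$ and $a_1\gtrsim1$.

The ratio is also bounded while $\varrho\to\infty$. Hence $R\Gamma/S\to1$ along some sequence of times tending to infinity. Along it, the angle between $V$ and $\dot V$ tends to zero, and $\|\nabla_WL\|=o(S/R)=o(L)$.

By (5), $G_1=a_1L(g-\Lambda+O(1))$. So $g=\Lambda+O(1)$ along the sequence, and (11) gives $a_1\to1$ there. Then (4) gives $\dot f/\dot g\to0$, and the vanishing angle gives $f/g\to0$.

Thus $\tilde\Lambda/\varrho\to1$ along the sequence, and by monotonicity along all times. Step 1 now follows from (11).

By (4), $\dot g\sim L/(n-1)=e^{-g(1+o(1))}$. Integrating gives $\Lambda\sim g\sim\ln t$, that is, $\varepsilon_t=t^{-1+o(1)}$.

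**Step 2: the attention on distractors.** For $i\ge2$, write $G_i=-Lg\,\zeta_i$. By (5) and Step 1,
$$\zeta_2=\big(m-r_0/L+o(1)\big)a_2=O(a_2),\qquad\zeta_i=(m_i+o(1))a_i\quad(i=3,4,5).$$
Introduce the time $\tilde t$ by $d\tilde t=2Lg\,dt$, so that $\tilde t\sim(n-1)g^2$. A prime denotes $d/d\tilde t$. Since $\sum_iG_i=0$, we have $\omega'=\sum_{i\ge2}\zeta_i(\bar x_1-\bar x_i)$.

Taking inner products with the vectors in the table gives
$$\begin{aligned}
(\ln(a_2/a_5))'&=\tfrac1n(\zeta_3+\zeta_4)+(1+\tfrac1n)\zeta_5,\\
(\ln(a_4/a_3))'&=\tfrac1n\zeta_3,\\
(\ln(a_2/a_4))'&=-\zeta_2+(1+\tfrac1n)(\zeta_3+\zeta_4)-(1-\tfrac1n)\zeta_5,\\
(\ln(a_1/a_2))'&=2\zeta_2+\zeta_3+\zeta_4+2\zeta_5 .
\end{aligned}$$

The first two right-hand sides are positive, so $a_5\lesssim a_2$ and $a_3\lesssim a_4$. The third is then at least $a_4/2-O(a_2)$, which is positive whenever $a_2/a_4$ is below a fixed constant. Hence $a_3,a_4,a_5\lesssim a_2$.

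Since $f/g\to0$, it follows that $c_0\sim ga_2>0$. By (8), $r_0\le0$, so $\zeta_2\asymp a_2$. The fourth equation now gives $(a_1/a_2)'\asymp1$. Therefore
$$c_1/c_0\sim a_1/a_2\asymp\tilde t\asymp\Lambda^2,$$
and (3) completes the proof. ∎

### B.4 Proof of Theorem 5.1(b)

**Step 1: the number of distractors.** Each training list has $\varepsilon(z)\lesssim\varepsilon$. Lemma 4.1 gives $|\Delta_y|\lesssim\sqrt\varepsilon$ and $\xi_y-\xi_j\ge\Lambda/2-O(1)$.

Replacing one distractor $j\ne y$ by $y$ changes $\Delta_y$ by $-c_0$. Thus
$$|c_0|\lesssim\sqrt\varepsilon,\qquad c_1\gtrsim\Lambda,\qquad R\gtrsim ga_1\gtrsim\Lambda. \tag{12}$$
By (3), $k_t\gtrsim\Lambda/\sqrt\varepsilon$.

**Step 2: $\varepsilon\Lambda\lesssim R\Gamma$.** By (1) and Step 1,
$$\varepsilon\ge(1-o(1))(1-\alpha)(n-1)e^{-c_1}.$$
So by (9), the point $c'=c^{(c_1+1)}$ has excess risk at most $\varepsilon/2$. Since $\Delta_y$ and $c_0$ are bounded, $|c'_\tau-c_\tau|\lesssim1$. Convexity gives
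$$\varepsilon/2\le r\cdot(c'-c)\lesssim|r_1|+|r_0c_0|+|r_\tau|. \tag{13}$$

Put $X=R\Gamma/\Lambda$. By (6) and (12), $|r_\tau|\lesssim\Gamma\lesssim X$ and $|r_1|\lesssim R\Gamma/(ga_1)\lesssim X$. We bound $|r_0c_0|$ in two cases.

- Suppose $\max(a_2,a_3)\ge1/\Lambda$. The first bound in (6) gives $|r_0|\lesssim\Lambda(\Gamma+|r_1|)\lesssim\Lambda X$. Hence $|r_0c_0|\lesssim\Lambda\sqrt\varepsilon\,X\lesssim X$.
- Suppose $a_2,a_3<1/\Lambda$. We use the identity
$$(r_0+r_1)c_0=a_2J_1+a_2J_2+a_3J_3 .$$
By (6) and $a_2<a_1$, each term on the right is $O((1+R/\Lambda)\Gamma)=O(X)$. Since $|r_1c_0|\lesssim X$, we again get $|r_0c_0|\lesssim X$.

Substituting into (13) proves Step 2.

**Step 3: the rate.** Since $\dot\varepsilon=-\Gamma^2$ and $\dot R\le\Gamma$, Step 2 gives
$$\frac d{dt}\ln\Lambda=\frac{\Gamma^2}{\varepsilon\Lambda}\gtrsim\frac\Gamma R\ge\frac d{dt}\ln R .$$
So $R\lesssim\Lambda^\nu$ for some constant $\nu>0$. Applying Step 2 again,
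$$\frac d{dt}\frac1\varepsilon=\frac{\Gamma^2}{\varepsilon^2}\gtrsim\Lambda^{-2\nu}.$$
As $\Lambda$ is nondecreasing, $1/\varepsilon\gtrsim t\Lambda^{-2\nu}$.

If $\Lambda\le\ln t$, this gives $\varepsilon\lesssim\ln^{2\nu}t/t$. Otherwise $\varepsilon<1/t$, and the same bound holds. Combining it with Step 1 gives $k_t\gtrsim\sqrt t/\ln^\nu t$. ∎
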